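\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\pt{{\tilde p}}
\def\ph{{\hat p}}
\def\pc{{\check p}}
\def\Wb{{\bar W}}
\def\Yb{{\bar Y}}
\def\bb{{\bar b}}
\def\cC{{\mathcal C}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\title{Bayesian Estimation of Multinomial Cell Probabilities\\
from Overlapping Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura (2022a) proved that, under the entropy loss, additional row totals improve the
Jeffreys Bayes estimator for a table with at least four columns once one of the sample
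sizes is large enough. We let every additional observation be aggregated in its own way.
With $k$ cells, $N$ direct observations and $M$ aggregated ones, dominance holds if
$N\ge30(k+M)$, and already if $N\ge4(k+M)$ when no category is a single cell. The linear
growth in $k$ and in $M$ is necessary. For a fixed two-way table supplemented by both
margins and large $N$, dominance holds if the smaller supplemental sample is a small
fraction of $N$, and it fails if that sample is a large multiple of $N$. A posterior mode
restores dominance when all the supplemental samples are large.

\par\vspace{4mm}
{\it Key words and phrases:\ dominance, entropy loss, Hellinger distance, partially
classified data, supplemental margins.}
\end{abstract}

\section{Introduction}
Contingency tables often come with units for which only the row is known and other units
for which only the column is known. Chen and Fienberg (1974) studied maximum likelihood for
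such data, and Albert (1985), Dickey, Jiang and Kadane (1987) and Gibbons and Greenberg
(1994) developed Bayesian methods. It is not automatic that these units help: Sheena (2019)
found that pooling with a coarser survey can raise the risk of the maximum likelihood
estimator.

The closest earlier work is that of Hamura (2022a). He considered a $(1+m)\times(1+n)$
table with $N$ fully classified units and $N'$ units classified by rows, under the entropy
loss and the Jeffreys prior. For $n\ge3$, he showed that the Bayes estimator using both
samples dominates the one using only the first if $N$ is fixed and $N'$ is sufficiently
large (his Theorem 2.1), or if $N'$ is fixed and $N$ is sufficiently large (his Theorem
2.2). Hamura (2022b) treated a hypergeometric analogue under squared error, and Fan et al.\
(2023) used the same kind of risk decomposition for age-grouped data. That decomposition
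rests on the closed form which the estimator has when there is a single grouping. It is not
available when rows and columns are both supplemented, and we know of no dominance result
for that case.

Here we allow arbitrary overlapping groupings. Theorem \ref{thm:main} extends Hamura's
Theorem 2.2 to this setting, with an explicit sample size, an explicit risk reduction and no
restriction on the table. Theorem \ref{thm:rows} lets one grouping have any number of
observations. Theorem \ref{thm:fail} shows that two groupings cannot both be unrestricted,
so that Hamura's Theorem 2.1 does not carry over to the posterior mean. Theorem
\ref{thm:mode} shows that it does carry over to a posterior mode, which equals his estimator
in his setting.

Instead of evaluating the estimator, we combine an identity under the posterior with one
under the sampling distribution. This is in the spirit of Hartigan's (2004) argument for a
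normal mean in a convex set. The main new step is a random reweighting of the observed cells,
after which the unknown posterior means are eliminated by the arithmetic--geometric mean
inequality.

\section{Main Results}
\subsection{The problem}
Let $\cC$ be a set of $k\ge2$ cells and $\Theta$ the set of positive probability vectors on
$\cC$. For a vector $x$ and $S\subset\cC$, write $x_S=\sum_{c\in S}x_c$, and let $e_c$ be
the unit vector at $c$. The direct observations are $X\sim{\rm Multin}(N,p)$, where $N\ge1$
and $p\in\Theta$ is unknown.

Let $\cP_1,\dots,\cP_M$ be known partitions of $\cC$, not necessarily distinct, where $\cP_t$
has $K_t\ge2$ blocks. The aggregated observations $S_1,\dots,S_M$ are independent of each
other and of $X$, with
\[
P(S_t=S)=p_S,\qquad S\in\cP_t .
\]
The loss of $d\in\Theta$ is $L(d,p)=\sum_cp_c\log(p_c/d_c)$. In the problem of Hamura
(2022a), $k=(1+m)(1+n)$ and every $\cP_t$ is the partition into rows.

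\subsection{Bayes estimators}
Like Hamura, we use the Dirichlet$(1/2,\dots,1/2)$ prior, which is the Jeffreys prior for
$X$. Put $B=N+k/2$. The Bayes estimator based on $X$ alone is $\pt_c=(X_c+1/2)/B$.

For a count vector $x$, let $\Pi$ denote expectation under the law on $\Theta$ with density
proportional to
\begin{equation}\label{eq:post}
\prod_{c}q_c^{x_c-1/2}\prod_{t=1}^Mq_{S_t},
\end{equation}
and define $\Pi_t$ in the same way with the factor $q_{S_t}$ deleted. The Bayes estimator
based on all the data is $\ph=\Pi[q]$ with $x=X$. We also consider the posterior mode in the
log-odds parametrization,
\[
\pc=\mathop{\rm argmax}_{q\in\Theta}\ \prod_cq_c^{X_c+1/2}\prod_{t=1}^Mq_{S_t}.
\]
If all the partitions coincide and block $S$ is observed $Y_S$ times, then
\begin{equation}\label{eq:closed}
\ph_c=\pc_c=\frac{X_S+Y_S+|S|/2}{B+M}\,\frac{X_c+1/2}{X_S+|S|/2},\qquad c\in S,
\end{equation}
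so both estimators extend Hamura's. In general, the next identity takes the place of
(\ref{eq:closed}).

\begin{lem}\label{lem:id}
Let $T=x_{\cC}+k/2+M-1$. If $R\subset\cC$ satisfies $x_R+|R|/2-1+\#\{t:S_t=R\}>0$, then
\[
(x_R+|R|/2-1)\,\Pi\Big[\frac1{q_R}\Big]
+\sum_{t=1}^M\Pi\Big[\frac{q_{S_t\cap R}}{q_{S_t}q_R}\Big]=T .
\]
In particular, if $x_c\ge1$, then $(x_c-1/2)\Pi[1/q_c]+\sum_t1(c\in S_t)\Pi[1/q_{S_t}]=T$.
\end{lem}

\subsection{Risk comparisons}
Let $\Delta_p=E[L(\ph,p)]-E[L(\pt,p)]$. Put $\nu=N+1$, let $W\sim{\rm Multin}(\nu,p)$ be
independent of the aggregated observations, and let $\Wb=W/\nu$. Sums weighted by $\Wb_c$
run over the cells with $W_c\ge1$.

\begin{lem}\label{lem:RD}
Take $x=W$ in (\ref{eq:post}), so that $T=B+M$, and let $y_t=\Pi_t[q]$. Then
\[
\Delta_p=E\Big[\sum_c\Wb_c\log u_c\Big],\qquad
u_c=\frac1B\Big\{T-\sum_{t=1}^M\frac{1(c\in S_t)}{y_{t,S_t}}\Big\}.
\]
The probability vector $y_t$ does not depend on $S_t$, and $y_{t,S}\ge|S|/(2T)$ for all $S$.
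\end{lem}

For nonnegative vectors $a$ and $b$, define the Hellinger distances by
\[
h^2(a,b)=\sum_c(\sqrt{a_c}-\sqrt{b_c})^2,\qquad
h_{\cP}^2(a,b)=\sum_{S\in\cP}(\sqrt{a_S}-\sqrt{b_S})^2 ,
\]
and write $h_t=h_{\cP_t}$. The second definition also applies to vectors indexed by $\cP$.
We use freely the triangle inequality, the convexity of $h^2$, and the bounds
$h_{\cP}^2(a,b)\le h^2(a,b)\le\|a-b\|_1$.

\begin{lem}\label{lem:hel}
\hfill
\begin{itemize}
\item[{\rm(i)}] For probability vectors $a,b,q$ with $q$ positive,
$\sum_ca_cb_c/q_c-1\ge\frac12h^2(a,q)-2h^2(a,b)$.
\item[{\rm(ii)}] If $\Yb$ is the vector of relative frequencies of $j$ observations
aggregated by $\cP$, and at most $K$ blocks have positive probability, then
$E[h_{\cP}^2(p,\Yb)]\le(K-1)/j$.
\item[{\rm(iii)}] For numbers $x,a,f,g\ge0$ and $y>0$ with $g\le2y$,
\[
(x/y-1)(y-a-f+g)\le10\{(\sqrt x-\sqrt a)^2+(\sqrt f-\sqrt g)^2\}.
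\]
\item[{\rm(iv)}] If $V\sim{\rm Bin}(\nu,s)$ with $0<s<1$, and $\lambda=\nu s$, then
\[
E[(\sqrt V-\sqrt\lambda)^2]\le(1-s)\{0.35\,P(V\ge2)+(1-s)^{\nu-1}(1+3\lambda)/4\}.
\]
\end{itemize}
\end{lem}

The key lemma bounds $\Delta_p$ by binomial quantities that do not depend on how the
partitions overlap.

\begin{lem}\label{lem:key}
Let $M\ge1$ and $0<\gamma<1$. Put
\[
\kappa_1=\frac1{1-\gamma/\sqrt\nu},\qquad
\kappa_2=\frac{\exp(\gamma^2M/\nu)-1}{\gamma^2M/\nu},\qquad
\kappa=2\gamma-\gamma^2\,\frac{\kappa_1B+\kappa_2T}{\nu},
\]
where $T=B+M$. Then
\[
-\nu B\Delta_p\ge\sum_{t=1}^M\sum_{S\in\cP_t}
\Big\{\kappa(1-p_S)P(W_S\ge1)+\frac{\nu|S|}{2T}P(W_S=0)
-E\big[(\sqrt{W_S}-\sqrt{\nu p_S})^2\big]\Big\}.
\]
\end{lem}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $M\ge1$ and let $\cP_1,\dots,\cP_M$ be arbitrary. Assume that either
\begin{itemize}
\item[{\rm(i)}] every block has at least two cells and $N\ge4(k+M)$, or
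\item[{\rm(ii)}] $N\ge30(k+M)$.
\end{itemize}
Then $\ph$ dominates $\pt$. More precisely, for all $p\in\Theta$,
\[
\Delta_p\le-\frac{\sum_{t=1}^M(K_t-1)}{100(N+1)(N+k/2)} .
\]
\end{thm}

One grouping may be exempted from the bound on the number of observations.

\begin{thm}\label{thm:rows}
There is an absolute constant $C$ with the following property. Let $\cR$ be a partition
into $K\ge2$ blocks, each with at least two cells. Suppose that, besides $S_1,\dots,S_M$
$(M\ge0)$, the estimator $\ph$ uses $N'$ further independent observations aggregated by
$\cR$. If
\[
N\ge C\Big(k+M+\frac1K\sum_{t=1}^MK_t\Big),
\]
then $\Delta_p<0$ for all $p\in\Theta$ and all $N'\ge1$.
\end{thm}

Two groupings cannot both be exempted.

\begin{thm}\label{thm:fail}
Consider a $(1+m)\times(1+n)$ table with $m,n\ge1$ and $N\ge2$. Let the aggregated data
consist of $N'$ row observations and $N''$ column observations, and put
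$N_*=\min(N',N'')$. If $N_*>16kN$, then
\[
\sup_{p\in\Theta}\Delta_p\ge\frac1{64N}\log\log\frac{N_*}{16kN}-\frac{2k}N .
\]
In particular, for fixed $N$, the maximum risk of $\ph$ tends to infinity as
$N_*\to\infty$.
\end{thm}

The posterior mode behaves differently.

\begin{thm}\label{thm:mode}
Fix $N\ge1$ and partitions $\cP_1,\dots,\cP_r$, each with at least two blocks. Suppose that
$N_j$ observations are aggregated by $\cP_j$ for $j=1,\dots,r$. If $\min_jN_j$ is
sufficiently large, then $E[L(\pc,p)]<E[L(\pt,p)]$ for all $p\in\Theta$.
\end{thm}

\begin{remark}
For a two-way table with $N\ge2Ck$ and $N'+N''\ge1$, Theorems \ref{thm:rows} and
\ref{thm:fail} give constants $0<c_1<c_2$, depending only on $(m,n)$, such that $\ph$
dominates $\pt$ if $\min(N',N'')\le c_1N$ and does not if $\min(N',N'')\ge c_2N$. For square
tables of any size, one can take $c_1=1/(4C)$. Our $c_2$ is extremely large, so this
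determines the order of the threshold in $N$ but not its constant.
\end{remark}

\begin{remark}
Theorem \ref{thm:fail} shows that $N$ must grow linearly with $M$ in Theorem
\ref{thm:main}. The same is true of $k$. Take $M=1$ and two blocks, each with $k/2$ cells
and probability $1/2$. By (\ref{eq:closed}), $2\Delta_p=r_{N+1}-r_N$, where
$r_j=-E[\log\{1-\Sigma_j^2/(j+k/2)^2\}]$ and $\Sigma_j$ is a sum of $j$ independent random
signs. If $N\le k/6$, then $B\ge4N$, and the bounds $x\le-\log(1-x)\le x+x^2$ (the second
for $x\le1/16$) give
\[
2B^2\Delta_p\ge\frac{B^2-2NB-N}{(B+1)^2}-\frac{3N^2}{B^2}\ge\frac7{25}-\frac3{16}>0 .
\]
The risk reduction in Theorem \ref{thm:main} also cannot be improved by more than a
constant factor. For one row observation and uniform $p$, the proof of Theorem 2.2 of
Hamura (2022a) shows that $(N+1)^2\Delta_p\to-m/2$.
\end{remark}

\section{Proofs}
We prove the lemmas first and then the theorems.

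\pf{Lemma \ref{lem:id}}
We use the familiar representation of (\ref{eq:post}) as a Dirichlet mixture (see Dickey,
Jiang and Kadane (1987)). Given $q$, allocate each observation $t$ independently to a cell
$c\in S_t$ with probability $q_c/q_{S_t}$, and let $U$ be the vector of allocated counts.
Given $U$, the vector $q$ is Dirichlet with parameters $x_c+U_c+1/2$, whose sum is $T+1$.
By assumption $x_R+U_R+|R|/2>1$, so
\begin{equation}\label{eq:beta}
E[1/q_R\mid U]=T/(x_R+U_R+|R|/2-1).
\end{equation}
Hence $E[(x_R+U_R+|R|/2-1)/q_R]=T$. Now substitute
$E[U_R\mid q]=\sum_tq_{S_t\cap R}/q_{S_t}$.
\eop

\pf{Lemma \ref{lem:RD}}
For any function $\varphi$, we have the standard identity
\begin{equation}\label{eq:shift}
p_cE[\varphi(X)]=E[\Wb_c\,\varphi(W-e_c)].
\end{equation}
At $X=W-e_c$, we have $\pt_c=(W_c-1/2)/B$ and $\ph_c=1/\Pi[1/q_c]$. Also,
\begin{equation}\label{eq:loo}
\Pi[\varphi(q)/q_{S_t}]=\Pi_t[\varphi(q)]/y_{t,S_t}.
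\end{equation}
Thus $\pt_c/\ph_c=u_c$ at $X=W-e_c$ by Lemma \ref{lem:id}, and the formula follows from
$\Delta_p=\sum_cp_cE[\log(\pt_c/\ph_c)]$. Finally, $\Pi_t$ is a mixture of Dirichlet laws
whose parameters are at least $1/2$ and sum to $T$.
\eop

\pf{Lemma \ref{lem:hel}}
(i) Let $z_c=\sqrt{a_cb_c}$. Then
\[
\sum_c\frac{a_cb_c}{q_c}-1=\sum_c\frac{(z_c-q_c)^2}{q_c}-h^2(a,b)\ge h^2(z,q)-h^2(a,b).
\]
Since $z_c$ lies between $a_c$ and $b_c$, we also have $h^2(a,q)\le2h^2(a,b)+2h^2(z,q)$.

(ii) Take expectations in $h_{\cP}^2(p,\Yb)\le\sum_{S:p_S>0}(\Yb_S-p_S)^2/p_S$.

(iii) By homogeneity, let $y=1$. Put $D_1=|\sqrt x-\sqrt a|$, $D_2=|\sqrt f-\sqrt g|$,
$D^2=D_1^2+D_2^2$, $F=2D_1+3D_2$ and $s=a+f-g-1$. Then $F^2\le13D^2$ and
$-3D_2\le f-g\le3D_2+D_2^2$. We must show that $(1-x)s\le10D^2$.

If $x<1$, then $a-x\le2D_1+D_1^2$. Hence $s\le-(1-x)+F+D^2$ and $(1-x)s\le F^2/4+D^2$.
If $x\ge1$, put $u=\sqrt x-1$. Since $a-1\ge2(\sqrt a-1)$, we have $s\ge\max(-3,2u-F)$. We
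may assume that $s<0$, so that $u\le F/2$ and
\[
(1-x)s=(u^2+2u)(-s)\le3u^2+2u(F-2u)\le3F^2/4 .
\]

(iv) The binomial identity of Johnson (1987) states that
\[
E[(V-\lambda)g(V)]=(1-s)E[V\{g(V)-g(V-1)\}].
\]
Take $g(x)=(\sqrt x-\sqrt\lambda)/(\sqrt x+\sqrt\lambda)$, so that the left-hand side is
$E[(\sqrt V-\sqrt\lambda)^2]$. Since $g'(x)\le1/(4x)$, for $x\ge2$ we have
\[
x\{g(x)-g(x-1)\}\le\frac x4\log\frac x{x-1}\le\frac{\log2}2<0.35 .
\]
The contribution of $V=1$ to the expectation on the right is
$(1-s)^{\nu-1}2\lambda/(1+\sqrt\lambda)$, and
$2\lambda/(1+\sqrt\lambda)\le\lambda^{3/4}\le(1+3\lambda)/4$.
\eop

\pf{Lemma \ref{lem:key}}
For $u,\rho>0$, we have $-\log u\ge2\log\rho+1-\rho^2u$. By Lemma \ref{lem:RD}, any
positive random weights $\rho_c$ therefore satisfy
\begin{equation}\label{eq:var}
-\Delta_p\ge E\Big[\sum_c\Wb_c\Big(2\log\rho_c+1-\frac TB\rho_c^2\Big)\Big]
+\frac1B\sum_{t=1}^ME[A_t],\qquad
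A_t=\frac{\sum_{c\in S_t}\Wb_c\rho_c^2}{y_{t,S_t}}.
\end{equation}
The weights may depend on $p$. For a cell $c$ with $W_c\ge1$, let $S$ be the block of $\cP_t$
containing it, and define
\[
a_S=\frac{\gamma}{\sqrt{\nu p_SW_S}},\qquad
\xi_{t,c}=a_S\{1(S_t=S)-p_S\},\qquad
\rho_c=\prod_{t=1}^M(1+\xi_{t,c}).
\]
Given $W$, the variables $\xi_{1,c},\dots,\xi_{M,c}$ are independent, have mean zero, and
are at least $-\gamma/\sqrt\nu$. Their variances $v_{t,c}=\gamma^2(1-p_S)/(\nu W_S)$ satisfy
\[
\sum_tv_{t,c}\le\frac{\gamma^2M}\nu,\qquad
\sum_c\Wb_cv_{t,c}=\frac{\gamma^2J_t}{\nu^2},\qquad\text{where }
J_t=\sum_{S\in\cP_t:\,W_S\ge1}(1-p_S).
\]
Since $2\log(1+\xi)\ge2\xi-\kappa_1\xi^2$ for $\xi\ge-\gamma/\sqrt\nu$, we obtain
\[
E[2\log\rho_c\mid W]\ge-\kappa_1\sum_tv_{t,c},\qquad
E[\rho_c^2\mid W]=\prod_t(1+v_{t,c})\le1+\kappa_2\sum_tv_{t,c}.
\]
Thus the first expectation in (\ref{eq:var}) is at least
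\begin{equation}\label{eq:cost}
-\frac MB-\frac{\gamma^2(\kappa_1B+\kappa_2T)}{B\nu^2}\sum_tE[J_t].
\end{equation}

Next, fix $t$ and put $\rho'_c=\prod_{t'\ne t}(1+\xi_{t',c})$. Neither $\rho'$ nor $y_t$
depends on $S_t$, and $\sum_{S\in\cP_t}y_{t,S}=1$. Hence the average of $A_t+1$ over $S_t$
equals
\[
\sum_{S:\,W_S\ge1}\ \sum_{c\in S}\frac{W_c}{W_S}
\Big[\frac{p_S\Wb_S\{1+a_S(1-p_S)\}^2{\rho'_c}^2}{y_{t,S}}+y_{t,S}\Big]
+\sum_{S:\,W_S=0}y_{t,S}.
\]
By the arithmetic--geometric mean inequality, the expression in brackets is at least
\[
2\{(p_S\Wb_S)^{1/2}+\gamma(1-p_S)/\nu\}\rho'_c .
\]
Using $E[\rho'_c\mid W]=1$, $2\sum_S(p_S\Wb_S)^{1/2}=2-h_t^2(p,\Wb)$ and
$y_{t,S}\ge|S|/(2T)$, we get
\begin{equation}\label{eq:benefit}
E[A_t\mid W]\ge1-h_t^2(p,\Wb)+\frac{2\gamma J_t}\nu
+\sum_{S\in\cP_t:\,W_S=0}\frac{|S|}{2T}.
\end{equation}
Substituting (\ref{eq:cost}) and (\ref{eq:benefit}) into (\ref{eq:var}) and multiplying by
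$\nu B$ proves the lemma.
\eop

\pf{Theorem \ref{thm:main}}
We first find constants $\kappa_0\le\kappa$ and $\beta\le\min_S\nu|S|/(2T)$ for Lemma
\ref{lem:key}. Note that $B+T=2N+k+M$.

In case (i), $k\ge4$ and $\nu\ge21$. Take $\gamma=0.4$. Then $\kappa_1\le1.096$,
$\kappa_2\le1.021$, $B+T\le9\nu/4$, $B\le9\nu/8$ and $T\le5\nu/4$. Hence
$\kappa_1B+\kappa_2T\le2.4\nu$, and we can take $(\kappa_0,\beta)=(0.41,0.8)$.

In case (ii), $\nu\ge91$. Take $\gamma=0.5$. Then $\kappa_1\le1.056$, $\kappa_2\le1.005$,
$B+T\le61\nu/30$, $B\le61\nu/60$ and $T\le31\nu/30$. Hence
$\kappa_1B+\kappa_2T\le2.096\nu$, and we can take $(\kappa_0,\beta)=(0.476,0.48)$.

Fix a block $S$. Put $\lambda=\nu p_S$, $\omega=1-1/\nu$ and
$\pi=(1-p_S)^{\nu-1}\le e^{-\omega\lambda}$, so that $P(W_S=0)=(1-p_S)\pi$ and
$P(W_S=1)=\lambda\pi$. Let $\lambda_0=(\beta-\kappa_0+0.1)/0.4$. By Lemma
\ref{lem:hel}(iv), the summand in Lemma \ref{lem:key}, divided by $1-p_S$, is at least
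\begin{align*}
(\kappa_0-0.35)P(W_S\ge1)+\pi(\beta-0.25-0.4\lambda)
&\ge\kappa_0-0.35-0.4\pi(\lambda-\lambda_0)\\
&\ge\kappa_0-0.35-0.4\,\omega^{-1}e^{-1-\omega\lambda_0}.
\end{align*}
In case (i), $\lambda_0=1.225$ and $\omega\ge20/21$, so this is at least $0.06-0.049$. In
case (ii), $\lambda_0=0.26$ and $\omega\ge90/91$, so it is at least $0.126-0.116$. Both
numbers are at least $1/100$. Since $\sum_{S\in\cP_t}(1-p_S)=K_t-1$, the theorem follows.
\eop

\pf{Theorem \ref{thm:rows}}
Let $C\ge60$. If $N'\le N/60$, then Theorem \ref{thm:main}(ii) applies to all $M+N'$
observations. So assume that $N'>N/60$. Let $Y=(Y_R)_{R\in\cR}$ be the counts of the $N'$
observations, let $\Yb=Y/N'$, and let $p^0$ be the Bayes estimator based on $(X,Y)$, which
has the form (\ref{eq:closed}). Put
\[
\mu_{j,c}=\frac{jp_c+1/2}{j+k/2},\qquad d=\frac KN+h_{\cR}^2(p,\mu_\nu).
\]
With $\lesssim$ and $\gtrsim$ hiding absolute constants that do not depend on $C$, we show
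that
\begin{equation}\label{eq:two}
E[L(\pt,p)]-E[L(p^0,p)]\gtrsim d,\qquad E[L(\ph,p)]-E[L(p^0,p)]\lesssim d/C .
\end{equation}
The theorem then follows by taking $C$ large.

\smallskip
{\it The gain from $Y$.}
Let $G_j$ be the risk reduction due to one observation aggregated by $\cR$ when there are
$j$ direct observations. By (\ref{eq:closed}), the first difference in (\ref{eq:two}) is the
difference of the entropy risks for $(p_R)_{R\in\cR}$ at sample sizes $N$ and $N+N'$. It
therefore equals $\sum_{j=N}^{N+N'-1}G_j$, as in Lemma 2.2 of Hamura (2022a). Theorem
\ref{thm:main}(i) gives $G_j\gtrsim K/j^2$ for $j\ge N$.

Now apply Lemma \ref{lem:RD} with $(j,1)$ in place of $(N,M)$. The inequality
$\log u\le u-1$, Lemma \ref{lem:hel}(i) and (ii), and Jensen's inequality give
\[
(j+k/2)G_j\ge E\Big[\sum_R\frac{p_R\Wb_R}{y_{1,R}}-1\Big]
\ge\frac12h_{\cR}^2(p,\mu_{j+1})-\frac{2K}{j+1},
\]
because $E[y_1]=\mu_{j+1}$. For $N\le j\le2N$, we have $\mu_{j+1}-p=\epsilon(\mu_\nu-p)$ with
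$1/2\le\epsilon\le1$. Writing $|\sqrt a-\sqrt b|=|a-b|/(\sqrt a+\sqrt b)$, we see that
$h_{\cR}(p,\mu_{j+1})\ge h_{\cR}(p,\mu_\nu)/4$. The two lower bounds on $G_j$ thus imply
$G_j\gtrsim d/N$ for these $j$. The sum contains at least $N/60$ such terms and the others
are positive, which proves the first part of (\ref{eq:two}).

\smallskip
{\it The effect of $S_1,\dots,S_M$.}
Define $\Pi$, $\Pi_t$ and $y_t$ with $x=W\sim{\rm Multin}(\nu,p)$ and with the additional
factor $\prod_Rq_R^{Y_R}$ in (\ref{eq:post}). Put
\[
b_R=W_R+|R|/2-1\ge W_R,\qquad w_R=b_R+Y_R,\qquad B_1=\sum_Rb_R=B+1-K\ge\nu,
\]
and $T_1=B_1+N'$, $T_0=B+N'$, $T=T_0+M$. For $c\in R$, let $\pi_{t,c}=\Pi_t[q_c/q_R]$. For
$w_R>0$, let $\zeta_R=\Pi[1/q_R]$; sums involving $\zeta_R$ run over these blocks only. By
Lemma \ref{lem:id} and (\ref{eq:loo}),
\begin{align}
(W_c-1/2)\Pi[1/q_c]&=T-Y_R\zeta_R-\sum_t1(c\in S_t)/y_{t,S_t}
&&(c\in R,\ W_c\ge1),\label{eq:cell}\\
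w_R\zeta_R&=T-\sum_t\pi_{t,S_t\cap R}/y_{t,S_t}&&(w_R>0).\label{eq:row}
\end{align}

Let $U$ count the allocations of $S_1,\dots,S_M$ in the proof of Lemma \ref{lem:id}. By
(\ref{eq:beta}) and Jensen's inequality, $1/\zeta_R$ is at most the posterior mean of
$(w_R+U_R)/T$, so $\sum_R1/\zeta_R\le(T_1+M)/T$. Moreover, under each Dirichlet component of
$\Pi_t$, the variable $q_R$ is independent of $q_c/q_R$ and has mean at least $Y_R/T$. These
facts and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:facts}
\sum_Rw_R^2\zeta_R\ge\frac{T_1^2T}{T_1+M},\qquad
y_{t,c}\ge\frac{Y_R}T\pi_{t,c}\quad(c\in R).
\end{equation}

Let $\theta=N'/T_1$, $\bb=b/B_1$ and $f=w/T_1=(1-\theta)\bb+\theta\Yb$. For $c\in R$, define
\[
g_R=\Wb_R\Yb_R/\bb_R,\qquad a_c=\Wb_cf_R/\bb_R,\qquad
z_{t,c}=a_c+\theta(f_R-g_R)\pi_{t,c},
\]
with $g_R=a_c=0$ if $W_R=0$. Then $a_R=(1-\theta)\Wb_R+\theta g_R$, so $\sum_cz_{t,c}=1$.
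Also,
\[
a_RY_R=\theta g_Rw_R=\theta f_Rw_R-\theta(f_R-g_R)w_R .
\]
Hence (\ref{eq:cell})--(\ref{eq:facts}) give
\begin{align}
\sum_ca_c(W_c-1/2)\Pi[1/q_c]
&=T-\theta\sum_Rf_Rw_R\zeta_R-\sum_t\frac{z_{t,S_t}}{y_{t,S_t}}\nonumber\\
&\le T_0-\frac{N'T}{T_1+M}+\sum_t\Big(1-\frac{z_{t,S_t}}{y_{t,S_t}}\Big)\nonumber\\
&=\frac{B_1T_0}{T_1}+\frac{\theta M(K-1)}{T_1+M}
+\sum_t\Big(1-\frac{z_{t,S_t}}{y_{t,S_t}}\Big).\label{eq:comb}
\end{align}
At $X=W-e_c$, we have $p^0_c=w_R(W_c-1/2)/(T_0b_R)$. So, by (\ref{eq:shift}),
$E[\sum_cp_cp^0_c/\ph_c]$ equals $T_1/(B_1T_0)$ times the expectation of the left-hand side
of (\ref{eq:comb}). Using $\log u\le u-1$, we obtain
\begin{equation}\label{eq:loss}
E[L(\ph,p)]-E[L(p^0,p)]\le\frac{T_1}{B_1T_0}
\Big\{\frac{MK}N+\sum_tE\Big[1-\frac{z_{t,S_t}}{y_{t,S_t}}\Big]\Big\},
\qquad\frac{T_1}{B_1T_0}\le\frac1N .
\end{equation}

Since $\Wb_R/\bb_R\le B_1/\nu\le61/60$ and $T/T_1\le61/60$, (\ref{eq:facts}) shows that
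$\theta g_R\pi_{t,c}\le2y_{t,c}$. Neither $z_t$ nor $y_t$ depends on $S_t$. By Lemma
\ref{lem:hel}(iii), the average of $1-z_{t,S_t}/y_{t,S_t}$ over $S_t$ is therefore
\[
\sum_{S\in\cP_t}\Big(\frac{p_S}{y_{t,S}}-1\Big)(y_{t,S}-z_{t,S})
\le10\{h_t^2(p,a)+h_{\cR}^2(f,g)\}.
\]
Here we used $h_t\le h$ and the fact that the vectors $(f_R\pi_{t,c})$ and $(g_R\pi_{t,c})$
are at distance $h_{\cR}(f,g)$.

Because $\Wb_R/\bb_R\le2$ and $f_R$ lies between $\bb_R$ and $\Yb_R$, each of $h(\Wb,a)$,
$h_{\cR}(\Wb,g)$ and $h_{\cR}(\bb,f)$ is at most $\sqrt2\,h_{\cR}(\bb,\Yb)$. By the triangle
inequality,
\[
h_t^2(p,a)+h_{\cR}^2(f,g)\lesssim
h_t^2(p,\Wb)+h_{\cR}^2(p,\Wb)+h_{\cR}^2(p,\Yb)+h_{\cR}^2(p,\bb).
\]
The first three terms have total expectation $\lesssim(K_t+K)/N$ by Lemma
\ref{lem:hel}(ii). For the last one, let $b'_R=(b_R+1)/(B+1)$. Then $E[b'_R]=\mu_{\nu,R}$ and
\[
E[h_{\cR}^2(\mu_\nu,b')]\le\sum_R\frac{{\rm Var}(b'_R)}{\mu_{\nu,R}}\le\frac KN,\qquad
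h_{\cR}^2(b',\bb)\le\|b'-\bb\|_1\le\frac{2K}N .
\]
Thus $E[h_{\cR}^2(p,\bb)]\lesssim d$. As $d\ge K/N$, the right-hand side of (\ref{eq:loss})
is
\[
\lesssim\frac1N\sum_t\Big(d+\frac{K_t}N\Big)
\le\frac dN\Big(M+\frac1K\sum_tK_t\Big)\le\frac dC .
\]
This proves the second part of (\ref{eq:two}).
\eop

\pf{Theorem \ref{thm:fail}}
Both estimators take finitely many values in $\Theta$, so their risks extend continuously to
the closed simplex. We may therefore take
\[
p_{01}=p_{10}=p_{11}=\epsilon=\frac1{4N},\qquad p_{00}=1-3\epsilon,
\]
with all other cells having probability zero. Since $E[1/(X_c+1)]\le1/(\nu p_c)$ and
\[
\log\frac{p_c}{\pt_c}\le\log\frac B\nu+\log\frac{\nu p_c}{X_c+1}+\frac1{X_c+1}
\]
for $p_c>0$, we have $E[L(\pt,p)]\le3k/(2N)$.

Condition on the event $\mathcal E=\{X_{00}=N-1,\ X_{11}=1\}$, which has probability
$N\epsilon(1-3\epsilon)^{N-1}\ge1/16$. Let $\Yb$ and $\bar Z$ be the relative frequencies in
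the row and column samples. Apply Lemma \ref{lem:id} with $x=X$ to the cells $(0,0)$ and
$(1,1)$, and average the two identities with weights $1-2\epsilon$ and $2\epsilon$. These
weights have the same margins as $p$. Since $\Pi[1/q_{00}]\ge1$, we get
\[
N'\,\Pi\Big[\sum_i\frac{p_{i\cdot}\Yb_i}{q_{i\cdot}}-1\Big]
+N''\,\Pi\Big[\sum_j\frac{p_{\cdot j}\bar Z_j}{q_{\cdot j}}-1\Big]
\le B-1-(1-2\epsilon)\Big(N-\frac32\Big)\le\frac k2+1 .
\]
Let $G^2=h_{\rm rows}^2(p,q)+h_{\rm columns}^2(p,q)$, let
$\bar E[\,\cdot\,]=E[\Pi[\,\cdot\,]\mid\mathcal E]$, and let $\eta=(16kN/N_*)^{1/2}<1$. Only
two rows and two columns have positive probability, so Lemma \ref{lem:hel}(i) and (ii) give
\[
\bar E[G^2]\le(k+10)/N_*\le4k/N_*=\eta^2\epsilon .
\]
Put $s=\min(q_{01},q_{10})$, $\delta=|q_{01}-q_{10}|$ and $D=q_{11}+s$. Since
$p_{1\cdot}=p_{\cdot1}=2\epsilon$,
\[
\delta\le\sum_{i\ge1}|q_{i\cdot}-p_{i\cdot}|+\sum_{j\ge1}|q_{\cdot j}-p_{\cdot j}|
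\le4\sqrt\epsilon\,G+G^2,\qquad D\le q_{1\cdot}\le(\sqrt{2\epsilon}+G)^2 .
\]
Hence $\bar E[\delta]\le5\eta\epsilon$ and $\bar E[D]\le6\epsilon$.

Now condition the posterior on a line with direction $e_{01}+e_{10}-e_{00}-e_{11}$. The
margins of $q$ and the quantities $\delta$, $D$ and $A=q_{00}+s$ are constant on this line,
and $\delta>0$ almost surely. The conditional density of $s$ on $(0,D)$ is proportional to
\[
(A-s)_+^{N-3/2}(D-s)^{1/2}(1+\delta/s)^{1/2}\times\frac1{s+\delta}.
\]
The factor before the multiplication sign is nonincreasing in $s$, so deleting it can only
raise the mean of $s$. The conditional mean of $q_{01}\le s+\delta$ is therefore at most
\[
\frac{D}{\log(1+D/\delta)}=\int_0^1(D+\delta)^u\delta^{1-u}\,du .
\]
This function is concave and increasing in $(D,\delta)$. By Jensen's inequality,
$E[\ph_{01}\mid\mathcal E]\le6\epsilon/\log(1/\eta)$.

Every term of $L(\ph,p)=\sum_c\{p_c\log(p_c/\ph_c)-p_c+\ph_c\}$ is nonnegative. Keeping only
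the cell $(0,1)$ and using Jensen's inequality again, we obtain
\[
E[L(\ph,p)\mid\mathcal E]\ge\epsilon\Big\{\log\frac{\log(1/\eta)}6-1\Big\}
\ge\epsilon(\log\log\eta^{-2}-4).
\]
As the loss is nonnegative, $E[L(\ph,p)]\ge(\log\log\eta^{-2}-4)/(64N)$. Subtracting
$3k/(2N)$ gives the result.
\eop

\pf{Theorem \ref{thm:mode}}
Let $\Yb_j$ be the relative frequencies in the $j$th sample. The Lagrange equations for
$\pc$ are
\[
B\frac{\pt_c}{\pc_c}+\sum_{j=1}^rN_j\sum_{S\in\cP_j}1(c\in S)\frac{\Yb_{j,S}}{\pc_S}
=B+\sum_{j=1}^rN_j,\qquad c\in\cC .
\]
Let $\cN$ be the space of vectors whose sums over all blocks of $\cP_1,\dots,\cP_r$ vanish.
Taking the inner product of these equations with $v\in\cN$ gives
\begin{equation}\label{eq:orth}
\sum_cv_c\pt_c/\pc_c=0 .
\end{equation}
Taking the inner product with $p$ and using Lemma \ref{lem:hel}(i) gives
\begin{equation}\label{eq:tight}
B\sum_c\frac{p_c\pt_c}{\pc_c}+\frac12\sum_jN_jh_j^2(p,\pc)\le V,
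\qquad V=B+2\sum_jN_jh_j^2(p,\Yb_j).
\end{equation}
By Lemma \ref{lem:hel}(ii), $E[V]\le B+2rk$. By Jensen's inequality, the loss difference
$D=\sum_cp_c\log(\pt_c/\pc_c)$ is at most $\log(V/B)$.

Suppose that the theorem is false. Then there is a sequence of problems with
$\min_jN_j\to\infty$ and $E[D]\ge0$, along which $p$ converges to a probability vector
$p^*$. Let $F$ be the set of probability vectors in $p^*+\cN$, and let $Q$ be the union of
their supports.

Fix a value $x$ of $X$, and consider any sequence of data with $X=x$ and $V$ bounded. By
(\ref{eq:tight}), every limit point $q$ of $\pc$ belongs to $F$. For $v\in F$, apply
(\ref{eq:orth}) to $v-q$. Along the subsequence, it shows that
$\sum_cv_c\pt_c/\pc_c\to\sum_{c:\,q_c>0}\pt_c$. Hence $q$ has support $Q$ and
\begin{equation}\label{eq:proj}
\sum_{c\in Q}v_c\pt_c/q_c=\pt_Q\le1\qquad\text{for all }v\in F .
\end{equation}
This is the first-order condition for a reverse information projection (cf.\ Csisz\'ar and
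Tusn\'ady (1984)). It identifies $q=q(x)$ as the unique maximizer of
$\sum_{c\in Q}\pt_c\log q_c$ over $F$. By (\ref{eq:tight}), a cell with $p_c^*=0$
contributes at most $p_c\log\{V/(Bp_c)\}\to0$ to $D$. Therefore
\[
\limsup D\le D^*(x):=\sum_{c:\,p_c^*>0}p_c^*\log\frac{\pt_c}{q_c(x)}\le\log\pt_Q\le0 .
\]
Both $P(V>\Lambda)$ and $E[\log(V/B)1(V>\Lambda)]$ tend to zero as $\Lambda\to\infty$,
uniformly along the sequence. It follows that $0\le\limsup E[D]\le E_{p^*}[D^*(X)]$. So
$D^*(x)=0$ for every $x$ having positive probability under $p^*$. This forces $Q=\cC$ and,
by the equality case of Jensen's inequality, $q(x)=\pt$ on the support of $p^*$ for all such
$x$.

Since $Q=\cC$, every block has positive probability under $p^*$. Thus the support of $p^*$
contains cells $c_1$ and $c_2$ in different blocks of $\cP_1$. Let $(\pt,q)$ and $(\pt',q')$
correspond to $x=Ne_{c_1}$ and $x=Ne_{c_2}$. By (\ref{eq:proj}),
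\[
\sum_c(q_c-q'_c)\Big(\frac{\pt_c}{q_c}-\frac{\pt'_c}{q'_c}\Big)=0 .
\]
The terms on the support of $p^*$ vanish. Off the support, $\pt_c=\pt'_c$ and the terms equal
$-\pt_c(q_c-q'_c)^2/(q_cq'_c)$, so $q_c=q'_c$ there. Hence
$q-q'=\pt-\pt'=N(e_{c_1}-e_{c_2})/B$. This vector is not in $\cN$, which contradicts
$q,q'\in F$.
\eop

\end{document}
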